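\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\BLANK{\mathfrak{E}}
\newcommand\PR{\mathbb{P}}
\newcommand\EXP{\mathbb{E}}
\newcommand\XX{\mathbb{X}}
\newcommand\BB{\mathcal{B}}
\newcommand\FF{\mathcal{F}}

\begin{document}

\title{Remote estimation of autoregressive Markov processes: a short
optimality proof and a counterexample on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor pays for each sample of a scalar autoregressive process that it sends
to a receiver. The innovations are symmetric and unimodal, and the distortion
is even and increasing. A theorem of Chakravorty and Mahajan states that a
constant threshold and a Kalman-like estimator are jointly optimal, for both
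discounted and average cost. We give a short, self-contained proof for
real-valued processes with any gain and continuous distortion, and for
integer-valued processes with gain $-1$, $0$ or $1$. The proof divides the price
of a transmission among future time steps and sums a one-step inequality. It
uses no majorization, rearrangement inequality, finite horizon result or
vanishing discount argument. In the same cases it also gives formulas for the
optimal trade-offs between distortion and communication. The original statement
has one more case, integer-valued processes with gain $|a|\ge2$. We show that it
is false for every such gain, although a threshold remains optimal if the
estimator is required to be Kalman-like.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

A sensor that saves energy by skipping transmissions still tells its receiver
something when it is silent. The receiver can use that information, and the
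sensor can adapt to the way in which it is used. The joint design of the two is
therefore a decentralized control problem. It is fairly easy to see that a
threshold on the prediction error is a best response to the linear predictor.
The difficult step is to show that no other pair of strategies does better.
This paper gives an elementary argument for that step.

Two methods have been used for it. The first is majorization, which was applied
to a related paging problem in~\cite{HMY}. In~\cite{LM}, majorization and
rearrangement inequalities are used to solve the finite horizon problem for
scalar linear systems. In~\cite{NBTV}, a dynamic program on the receiver's
beliefs is combined with majorization to treat integer random walks and
isotropic Gaussian sources. Arguments of this family have since been used for
packet-drop channels~\cite{CM2}, continuous-time sources~\cite{GK} and feedback
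control~\cite{SBHJ}.

The second method is alternating optimization. In~\cite{MH}, a Lyapunov
argument is used to show that alternating best responses converge to the linear
predictor, for a finite horizon and quadratic distortion. More recently,
symmetric scheduling for a related finite horizon quadratic control problem has
been studied by dynamic programming in~\cite{EKE}.

The infinite horizon result that concerns us is Theorem~1 of Chakravorty and
Mahajan~\cite{CM}, on which their description of the optimal trade-offs rests.
Their proof takes the finite horizon theorem from~\cite{LM,NBTV,MH} and extends
its majorization lemmas to countable supports. It then solves a discounted
dynamic program, and reaches the average cost by letting the discount factor
tend to one.

\subsection{Contributions}

We consider both models of~\cite{CM}: an integer-valued source (Model~A) and a
real-valued source (Model~B), with gain~$a$.
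\begin{enumerate}
  \item For Model~B with any $a$, and Model~A with $|a|\le1$, we
    prove~\cite[Theorem~1]{CM} with no additional hypothesis. One inequality
    covers both models, both cost criteria and all history-dependent
    strategies. The complete proof consists of the definitions in
    Section~\ref{sec:price}, Section~\ref{sec:proof} and two short appendices.
  \item In the same cases, we express both optimal trade-offs through a copy of
    the source that is clipped at the threshold.
  \item For Model~A with any $|a|\ge2$, we give a counterexample
    to~\cite[Theorem~1]{CM}. So the restriction in the first item cannot be
    removed.
\end{enumerate}

Several ingredients are borrowed. Lemma~\ref{lem:smooth} is a classical fact
about symmetric unimodal laws~\cite{Wintner,Anderson}, which we prove by the
usual reflection. Describing a receiver by its estimates under silence, and
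rescaling these by powers of $a$, is done in~\cite{MH}. Summing a one-step
inequality is the standard verification argument of stochastic control. The
renewal formula~\eqref{eq:renewal} and the Lagrangian treatment of the
constraint follow~\cite{CM}. Our division of the price is in the spirit of
Lagrangian decomposition~\cite{GuignardKim}, and links between stopping problems
and reflected processes are well known in continuous time~\cite{KS}. To our
knowledge, the decomposition~\eqref{eq:h}, its use in the
potential~\eqref{eq:Phi}, and the counterexample are new.

\subsection{Notation}

We write $X_{0:t}=(X_0,\dots,X_t)$, $x\wedge y=\min\{x,y\}$ and
$\|v\|=\sup|v|$. The words increasing and decreasing are meant in the weak
sense. A function $v$ is \emph{even and increasing} (EI) if $v(x)\le v(y)$
whenever $|x|\le|y|$.

\section{Model and problem formulation}

\subsection{Model}

The source starts at $X_0=0$ and obeys
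\[
  X_{t+1}=aX_t+W_t ,
\]
where $a\in\XX$ and the $W_t$ are independent copies of an $\XX$-valued
variable $W$.
\begin{itemize}
  \item \textbf{Model A:} $\XX=\mathbb Z$, and $W$ has mass function $\phi$
    with $\phi(0)<1$.
  \item \textbf{Model B:} $\XX=\mathbb R$, and $W$ has density $\phi$.
\end{itemize}
In both models $\phi\colon\XX\to[0,\infty)$ is even and decreasing on
$\XX_{\ge0}$. The distortion $d\colon\XX\to[0,\infty)$ is EI with $d(0)=0$, and
in Model~B it is continuous. The further assumptions of~\cite{CM}, that $\phi$
and $d$ are differentiable in Model~B and that $d(e)>0$ for $e\ne0$, are not
needed.

At time $t$ the sensor chooses $U_t=f_t(X_{0:t},U_{0:t-1})\in\{0,1\}$. It may
also use a random seed that is independent of the source. The receiver sees
$Y_t=X_t$ if $U_t=1$, and a blank symbol $Y_t=\BLANK$ otherwise. Its estimate is
$\hat X_t=g_t(Y_{0:t})\in\XX$. The strategies $f=\{f_t\}$ and $g=\{g_t\}$ are
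arbitrary sequences of measurable maps.

\subsection{Performance measures}

Fix $\beta\in(0,1]$. For $\beta<1$, let
\[
  D_\beta(f,g)=(1-\beta)\sum_{t\ge0}\beta^t\,\EXP\, d(X_t-\hat X_t),
  \qquad
  N_\beta(f,g)=(1-\beta)\sum_{t\ge0}\beta^t\,\EXP\, U_t .
\]
For $\beta=1$, replace $(1-\beta)\sum_{t\ge0}\beta^t$ by
$\limsup_{T\to\infty}\frac1T\sum_{t<T}$ in each definition.

\subsection{Problem formulations}

\begin{problem}[Costly communication]\label{P1}
  For a price $\lambda\ge0$, minimize
  $C_\beta(f,g;\lambda)=D_\beta(f,g)+\lambda N_\beta(f,g)$ over all pairs
  $(f,g)$. The infimum is denoted by $C^*_\beta(\lambda)$.
\end{problem}

\begin{problem}[Constrained communication]\label{P2}
  For $\alpha\in(0,1)$, minimize $D_\beta(f,g)$ over the pairs with
  $N_\beta(f,g)\le\alpha$. The infimum is denoted by $D^*_\beta(\alpha)$.
\end{problem}

\section{The main results}

\subsection{Structure of optimal strategies}

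The \emph{Kalman-like} estimator $g^*$ outputs $\hat X^*_t$, where
$\hat X^*_{-1}=0$ and
\[
  \hat X^*_t=\begin{cases}
    X_t, & \text{if } U_t=1,\\
    a\hat X^*_{t-1}, & \text{if } U_t=0.
  \end{cases}
\]
Its prediction error is $E_t=X_t-a\hat X^*_{t-1}$. Thus $E_0=0$ and
$E_{t+1}=a(1-U_t)E_t+W_t$.

For $k\in\XX_{\ge0}\cup\{\infty\}$ and $\theta\in[0,1]$, the strategy
$f^{(k,\theta)}$ transmits if $|E_t|>k$ and is silent if $|E_t|<k$. If
$|E_t|=k$, it transmits with probability $\theta$, using a fresh coin. The
\emph{threshold strategy} $f^{(k)}=f^{(k,1)}$ transmits exactly when
$|E_t|\ge k$. As in~\cite{CM}, the value $k=\infty$ is allowed and means never
transmitting.

\begin{theorem}[Structural result]\label{thm:main}
  Consider Model~B with any $a$, or Model~A with $|a|\le1$. For every
  $\beta\in(0,1]$ and $\lambda>0$, there is a $k\in\XX_{>0}\cup\{\infty\}$ such
  that $(f^{(k)},g^*)$ is optimal for Problem~\ref{P1}. If $d$ is unbounded,
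  $k$ can be taken finite.
\end{theorem}

Section~\ref{sec:proof} contains the proof.

\subsection{Price and value of a generic threshold}\label{sec:price}

For bounded $v$, let $[\BB v](e)=\EXP\,v(ae+W)$.

\begin{lemma}\label{lem:smooth}
  If $v$ is bounded and EI on $\XX$, so is $x\mapsto\EXP\,v(x+W)$. In
  particular, $\BB v$ is EI, and $\EXP\,v(x+W)\ge[\BB v](0)$ for all $x\in\XX$.
\end{lemma}

This is proved in Appendix~\ref{app:smooth}.

Fix $k\in\XX_{\ge0}$. If $d$ is bounded, we also allow $k=\infty$. Define
functions $h_j=h^{(k)}_j$ by
\begin{equation}\label{eq:h}
  h_0(e)=d(|e|\wedge k),\qquad
  h_{j+1}(e)=\beta[\BB h_j](|e|\wedge k)-\beta[\BB h_j](0).
\end{equation}
By Lemma~\ref{lem:smooth} and induction, each $h_j$ is bounded and EI with
$h_j(0)=0$. Hence $h_j\ge0$, and $h_j(e)=\|h_j\|$ when $|e|\ge k$. The
\emph{price} and the \emph{value} of the threshold $k$ are
\begin{equation}\label{eq:price}
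  \Lambda(k)=\sum_{j\ge0}\|h_j\|,\qquad
  \rho(k)=\beta\sum_{j\ge0}[\BB h_j](0).
\end{equation}
Note that $0\le\rho(k)\le\Lambda(k)$ and $\Lambda(0)=0$.

These quantities have a probabilistic meaning. Consider the \emph{clipped
process}
\[
  R^e_0=|e|\wedge k,\qquad R^e_{t+1}=|aR^e_t+W_t|\wedge k .
\]
Conditioning on $W_0$ shows that $v_j(e)=\EXP\,d(R^e_j)$ satisfies
$v_{j+1}(e)=[\BB v_j](|e|\wedge k)$. So $h_j=\beta^j(v_j-v_j(0))$, and for
finite $k$,
\begin{equation}\label{eq:index}
  \Lambda(k)=\sum_{j\ge0}\beta^j\,\EXP\bigl[d(R^k_j)-d(R^0_j)\bigr].
\end{equation}

\begin{lemma}\label{lem:finite}
  In both models, for every $a$ and $\beta\in(0,1]$, the price $\Lambda(k)$ is
  finite for finite $k$. In Model~B it is continuous on $[0,\infty)$.
\end{lemma}

This is proved in Appendix~\ref{app:finite}.

\subsection{Results for costly communication}

Write $D^{(k)}=D_\beta(f^{(k)},g^*)$ and $N^{(k)}=N_\beta(f^{(k)},g^*)$.

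\begin{theorem}\label{thm:costly}
  Consider Model~B, or Model~A with $|a|\le1$, and let $\beta\in(0,1]$.
  \begin{enumerate}
    \item The function $\Lambda$ is increasing. For finite $k$, the pair
      $(f^{(k)},g^*)$ is optimal at the price $\Lambda(k)$, and
      \[
        C^*_\beta(\Lambda(k))=\rho(k)=
        \begin{cases}
          (1-\beta)\sum_{t\ge0}\beta^t\,\EXP\,d(R^0_t), & \beta<1,\\
          \lim_{t\to\infty}\EXP\,d(R^0_t), & \beta=1.
        \end{cases}
      \]
    \item In Model~A, $C^*_\beta(\lambda)=D^{(k)}+\lambda N^{(k)}$ for $k\ge1$
      and $\lambda\in[\Lambda(k-1),\Lambda(k)]$.
    \item If $\lambda>\Lambda(k)$ for all finite $k$, then
      $C^*_\beta(\lambda)=\rho(\infty)$.
    \item The function $C^*_\beta$ is increasing, concave and continuous.
  \end{enumerate}
\end{theorem}

Section~\ref{sec:tradeoffs} contains the proof.

\begin{remark}
  In Model~A, the thresholds $k$ and $k+1$ are both optimal at $\Lambda(k)$, so
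  $D^{(k+1)}-D^{(k)}=\Lambda(k)(N^{(k)}-N^{(k+1)})$. In Model~B, the function
  $l\mapsto D^{(l)}+\Lambda(k)N^{(l)}$ is smallest at $l=k$, so
  $\Lambda(k)=-\partial_kD^{(k)}/\partial_kN^{(k)}$ whenever $k>0$ and the
  ratio is defined. These are the expressions for the price
  in~\cite[Theorems~3 and~5]{CM}. In the language of restless bandits,
  $\Lambda$ is a Whittle index~\cite{Whittle}; see~\cite{OS} for such indices
  in continuous-time remote estimation.
\end{remark}

\subsection{Results for constrained communication}

\begin{theorem}\label{thm:constrained}
  Consider Model~B, or Model~A with $|a|\le1$, and let $\beta\in(0,1]$. Put
  $\alpha_c=\beta\,\PR(W\ne0)$.
  \begin{enumerate}
    \item If $\alpha\ge\alpha_c$, then $(f^{(0,0)},g^*)$ is optimal for
      Problem~\ref{P2} and has zero distortion.
    \item If $0<\alpha<\alpha_c$, there are $k\in\XX_{>0}$ and
      $\theta\in[0,1]$ with $N_\beta(f^{(k,\theta)},g^*)=\alpha$, and in Model~B
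      one may take $\theta=1$. Every such pair $(f^{(k,\theta)},g^*)$ is
      optimal for Problem~\ref{P2}.
    \item For all $\alpha\in(0,1)$,
      \[
        D^*_\beta(\alpha)=\max_{k\in\XX_{\ge0}}
        \{\rho(k)-\alpha\Lambda(k)\}.
      \]
      Hence $D^*_\beta$ is decreasing, convex and continuous. In Model~A it
      interpolates linearly between the points $(N^{(k)},D^{(k)})$, $k\ge1$.
  \end{enumerate}
\end{theorem}

Section~\ref{sec:tradeoffs} contains the proof.

\subsection{Results for Model A with $|a|\ge2$}

\begin{theorem}\label{thm:counter}
  Consider Model~A with $|a|\ge2$, and let $\beta\in(0,1]$.
  \begin{enumerate}
    \item If the estimator is required to be $g^*$ in Problems~\ref{P1}
      and~\ref{P2}, the conclusions of
      Theorems~\ref{thm:main}--\ref{thm:constrained} hold.
    \item Let $W$ be uniform on $\{w\in\mathbb Z:|w|<|a|\}$, and let $d(e)=1$
      for all $e\ne0$. Put $p=1/(2|a|-1)$ and $\lambda=1/(1-\beta p)$. Then no
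      pair of the form $(f,g^*)$ is optimal for Problem~\ref{P1}.
  \end{enumerate}
\end{theorem}

Section~\ref{sec:counter} contains the proof. The instance in part~2 satisfies
every hypothesis of~\cite[Theorem~1]{CM}.

\subsection{An example for Model A}\label{sec:example}

Take the birth-death chain of~\cite{CM}: $a=1$, $\phi(\pm1)=p\in(0,1/3)$,
$\phi(0)=1-2p$ and $d(e)=|e|$. For $k=1$, recursion~\eqref{eq:h} gives
$h_j=\beta^j(1-3p)^jh_0$, so
\[
  \Lambda(1)=\frac1{1-\beta(1-3p)}.
\]
For $p=0.3$ and $\beta=0.9,\,0.95,\,1$, this equals $1.0989$, $1.1050$ and
$1.1111$ to four decimals, in agreement with~\cite[Table~I]{CM}.

\section{Salient features and discussion}

\subsection{Comparison with the dynamic programming approach}

For finite $k$, summing~\eqref{eq:h} shows that $h=\sum_jh_j$ solves
\[
  h=\min\{\Lambda(k),\ d+\beta\BB h-\rho(k)\}.
\]
This is the sensor's Bellman equation when the receiver uses $g^*$. By itself it
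says nothing about other receivers, whose planned estimates may deviate from
those of $g^*$ by a different amount at each future time.

The function $h_j$ is the part of $h$ that comes from the distortion $j$ steps
ahead, and it is capped by its own share $\|h_j\|$ of the price. We can
therefore translate each $h_j$ separately, to follow the estimate planned for
that time, and the sum still never exceeds the price. This observation takes the
place of the rearrangement inequalities.

\subsection{The role of the gain}

The translations involve division by powers of $a$. This is harmless on
$\mathbb R$, and on $\mathbb Z$ when $a=\pm1$. For other nonzero integer gains
the obstruction is real: the law of $aW_0+W_1$ need not have its mode at zero.
The counterexample is built on this fact.

\subsection{Discussion on randomization}

In Theorem~\ref{thm:constrained}, $\theta$ is defined by the equation
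$N_\beta=\alpha$. It cannot in general be found by the linear interpolation used
in~\cite[Theorem~4]{CM}. For instance, take the example of
Section~\ref{sec:example} with $\beta=1$. Under $f^{(1,\theta)}$, the process
$|X_t-\hat X^*_t|$ is a chain on $\{0,1\}$. It leaves $0$ with probability
$2p(1-\theta)$ and leaves $1$ with probability $2p+(1-2p)\theta$. Its stationary
law gives
\[
  N_1(f^{(1,\theta)},g^*)=\frac{2p\,(p+(1-p)\theta)}{4p+(1-4p)\theta},
\]
which is affine in $\theta$ only for $p=1/4$. The curve $D^*_\beta$ is not
affected.

\section{Proof of the structural result: Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{A lower bound and the strategies that attain it}

\begin{proposition}\label{prop:verify}
  Suppose that $\Lambda(k)\le\lambda<\infty$.
  \begin{enumerate}
    \item In Model~B, and in Model~A with $|a|\le1$, every pair satisfies
      $C_\beta(f,g;\lambda)\ge\rho(k)$. If $g=g^*$, this holds in Model~A for
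      every $a$.
    \item If $\lambda=\Lambda(k)$ or $k=\infty$, then
      $C_\beta(f^{(k,\theta)},g^*;\lambda)=\rho(k)$ for every $a$ and $\theta$.
  \end{enumerate}
\end{proposition}

\begin{IEEEproof}
  Fix $(f,g)$ and write $\rho=\rho(k)$. Let $\FF_t$ be generated by $X_{0:t}$
  and the sensor's seed. Then $Y_{0:t}$ is $\FF_t$-measurable and $W_t$ is
  independent of $\FF_t$. For $s\ge t$, let
  \[
    \hat X_{s|t}=g_s(Y_{0:t-1},\BLANK,\dots,\BLANK)
  \]
  be the estimate that the receiver would give at time $s$ if it heard nothing
  at times $t,\dots,s$. Define
  \begin{equation}\label{eq:Phi}
    Z_{t,j}=X_t-a^{-j}\hat X_{t+j|t},\qquad
    \Phi_t=\sum_{j\ge0}h_j(Z_{t,j}).
  \end{equation}
  If $a=0$, then $h_j=0$ for $j\ge1$, and we keep only the term with
  $Z_{t,0}=X_t-\hat X_{t|t}$. If $g=g^*$, then
  $\hat X_{t+j|t}=a^{j+1}\hat X^*_{t-1}$, so every $Z_{t,j}$ equals $E_t$. Thus
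  $Z_{t,j}\in\XX$ in all the cases considered. By~\eqref{eq:price},
  $0\le\Phi_t\le\lambda$. We claim that
  \begin{equation}\label{eq:step}
    d(X_t-\hat X_t)+\lambda U_t+\beta\,\EXP[\Phi_{t+1}\mid\FF_t]
    \ \ge\ \Phi_t+\rho .
  \end{equation}

  \emph{The case $U_t=1$.} Whatever the value of $U_t$, each $Z_{t+1,j}$ is the
  sum of $W_t$ and an $\FF_t$-measurable element of $\XX$. So
  Lemma~\ref{lem:smooth} gives
  \begin{equation}\label{eq:send}
    \beta\,\EXP[\Phi_{t+1}\mid\FF_t]\ge\beta\sum_{j\ge0}[\BB h_j](0)=\rho .
  \end{equation}
  Since $\lambda\ge\Phi_t$, this proves~\eqref{eq:step} when $U_t=1$.

  \emph{The case $U_t=0$.} The receiver follows its plan: $\hat X_t=\hat X_{t|t}$
  and $\hat X_{s|t+1}=\hat X_{s|t}$ for $s>t$. The first identity gives
  \begin{equation}\label{eq:now}
    d(X_t-\hat X_t)=d(Z_{t,0})\ge h_0(Z_{t,0}).
  \end{equation}
  For $a\ne0$, the second gives $Z_{t+1,j}=aZ_{t,j+1}+W_t$. Since $\BB h_j$ is
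  EI, \eqref{eq:h} yields
  \begin{equation}\label{eq:later}
    \beta\,\EXP[\Phi_{t+1}\mid\FF_t]
    =\beta\sum_{j\ge0}[\BB h_j](Z_{t,j+1})
    \ge\rho+\sum_{j\ge1}h_j(Z_{t,j}).
  \end{equation}
  Adding~\eqref{eq:now} and~\eqref{eq:later} proves~\eqref{eq:step}. For $a=0$,
  add~\eqref{eq:now} and~\eqref{eq:send} instead.

  \emph{Summation.} Take expectations in~\eqref{eq:step}, multiply by $\beta^t$
  and sum:
  \begin{equation}\label{eq:sum}
    \sum_{t<T}\beta^t\,\EXP\bigl[d(X_t-\hat X_t)+\lambda U_t\bigr]
    \ \ge\ \rho\sum_{t<T}\beta^t+\EXP\,\Phi_0-\beta^T\EXP\,\Phi_T .
  \end{equation}
  Divide by $\sum_{t<T}\beta^t$ and let $T\to\infty$. Since
  $0\le\Phi_t\le\lambda$, part~1 follows. For $\beta=1$ we use here that
  $\limsup$ is subadditive.

  \emph{Equality.} Take $(f,g)=(f^{(k,\theta)},g^*)$, so that $Z_{t,j}=E_t$ and
  $\Phi_0=0$. If $U_t=0$, then $|E_t|\le k$ and $E_{t+1}=aE_t+W_t$. The clipping
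  in~\eqref{eq:h} has no effect at $E_t$, so~\eqref{eq:step} is an equality. If
  $U_t=1$, then $k$ is finite and $|E_t|\ge k$. Hence $\Phi_t=\Lambda(k)=\lambda$,
  the distortion is zero and $E_{t+1}=W_t$, so~\eqref{eq:step} is again an
  equality. Therefore~\eqref{eq:sum} is an equality, which gives part~2. For
  $\beta=1$, note that the gaps between transmissions are i.i.d. By the
  elementary renewal theorem,\footnote{If the gaps are i.i.d.\ in
  $\{1,2,\dots,\infty\}$ with mean $M$, the expected number of renewals before
  time $T$, divided by $T$, tends to $1/M$, where $1/\infty=0$.} $N_1$ is then a
  true limit, so the two upper limits in $C_1$ may be combined.
\end{IEEEproof}

\subsection{Choice of the threshold}\label{sec:choice}

Let $\lambda>0$. Suppose first that $\Lambda(k)\ge\lambda$ for some finite $k$.
Since $\Lambda(k)\ge d(k)$, this is always so when $d$ is unbounded.

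In Model~B, Lemma~\ref{lem:finite} and $\Lambda(0)=0$ give a $k>0$ with
$\Lambda(k)=\lambda$. By Proposition~\ref{prop:verify}, $(f^{(k)},g^*)$ is
optimal.

In Model~A, choose $k\ge1$ with $\Lambda(k-1)\le\lambda\le\Lambda(k)$. Both
endpoints are finite by Lemma~\ref{lem:finite}. Since
$f^{(k)}=f^{(k,1)}=f^{(k-1,0)}$, Proposition~\ref{prop:verify} shows that
$(f^{(k)},g^*)$ is optimal at both endpoints. The cost of any pair is affine in
the price, so $(f^{(k)},g^*)$ is optimal at $\lambda$ too.

Suppose finally that $\Lambda(k)<\lambda$ for all finite $k$. Then $d$ is
bounded. By induction on $j$ and bounded convergence,
$h^{(k)}_j\to h^{(\infty)}_j$ pointwise as $k\to\infty$. Hence
$\sum_{j\le n}h^{(\infty)}_j(e)\le\lambda$ for all $n$ and $e$. Letting
$e\to\infty$ and then $n\to\infty$ gives $\Lambda(\infty)\le\lambda$. By
Proposition~\ref{prop:verify}, $(f^{(\infty)},g^*)$ is optimal. This proves
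Theorem~\ref{thm:main}.

\section{Proofs of the trade-off results}\label{sec:tradeoffs}

\subsection{Proof of Theorem~\ref{thm:costly}}

Let $k<l$. If $v$ is EI, so is $e\mapsto v(|e|\wedge l)-v(|e|\wedge k)$. In
particular, $h^{(l)}_0-h^{(k)}_0$ is EI. Up to an additive constant,
$\beta^{-1}(h^{(l)}_{j+1}-h^{(k)}_{j+1})(e)$ equals
\[
  \Bigl([\BB h^{(l)}_j](|e|\wedge l)-[\BB h^{(l)}_j](|e|\wedge k)\Bigr)
  +\bigl[\BB(h^{(l)}_j-h^{(k)}_j)\bigr](|e|\wedge k).
\]
By induction, every $h^{(l)}_j-h^{(k)}_j$ is EI. These differences vanish at
zero, so they are nonnegative and $\Lambda(l)\ge\Lambda(k)$.

Optimality at $\Lambda(k)$ and the identity $C^*_\beta(\Lambda(k))=\rho(k)$
follow from Proposition~\ref{prop:verify}. The formula for $\rho(k)$ follows by
summing $\beta[\BB h_j](0)=\beta^{j+1}(v_{j+1}(0)-v_j(0))$, where $v_0(0)=0$.

Parts~2 and~3 were shown in Section~\ref{sec:choice}. For part~4, $C^*_\beta$ is
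an infimum of increasing affine functions, and
$0\le C^*_\beta(\lambda)\le\lambda$.

\subsection{Proof of Theorem~\ref{thm:constrained}}\label{sec:constrained}

\subsubsection{Optimality}
By Proposition~\ref{prop:verify}, any pair with $N_\beta(f,g)\le\alpha$
satisfies
\[
  D_\beta(f,g)\ge\rho(k)-\Lambda(k)N_\beta(f,g)\ge\rho(k)-\alpha\Lambda(k)
\]
for every finite $k$. Both inequalities are equalities for a pair
$(f^{(k,\theta)},g^*)$ with $N_\beta=\alpha$. The pair $(f^{(0,0)},g^*)$ has
$N_\beta=\alpha_c$ and zero distortion, so for $\alpha\ge\alpha_c$ it attains
the bound with $k=0$. It remains to show that every $\alpha\in(0,\alpha_c)$ is
the transmission rate of some $f^{(k,\theta)}$.

\subsubsection{Continuity of the transmission rate}
Let $k>0$, and let $\tau$ be the first transmission time under
$f^{(k,\theta)}$. Put $q_t=\PR(\tau>t)$ and $M=\sum_{t\ge0}\beta^tq_t$. The gaps
between transmissions are independent copies of $\tau$, so
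\begin{equation}\label{eq:renewal}
  N_\beta(f^{(k,\theta)},g^*)=\frac1M-(1-\beta).
\end{equation}
For $\beta<1$, this is the sum of the series
$(1-\beta)\sum_{n\ge1}(\EXP\beta^\tau)^n$. For $\beta=1$, it is the elementary
renewal theorem.

Let $\psi(e)$ be the probability of silence when the error is $e$. After a
silent step with error $e$, the next $t$ steps are all silent with probability
$u_t(e)$, where $u_0=1$ and $u_{t+1}=\BB(\psi u_t)$. By Lemma~\ref{lem:smooth}
and induction, $-u_t$ is EI. Thus $u_t\le u_t(0)=q_t$, and
\begin{equation}\label{eq:submult}
  q_{s+t}\le q_sq_t .
\end{equation}

Each $q_t$ is a polynomial in $\theta$ in Model~A. In Model~B it is continuous
in $k$, because $X_1,\dots,X_t$ have densities. If some $q_m<1$ at a given
parameter value, then by~\eqref{eq:submult} the series for $M$ converges
uniformly near that value. Otherwise $M$ takes its largest possible value
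$\sum_t\beta^t\in(1,\infty]$ there, and it is continuous there by Fatou's lemma.
So the rate~\eqref{eq:renewal} is continuous in $\theta$ in Model~A and in $k$
in Model~B.

\subsubsection{Range of the transmission rate}
As $k\to\infty$, every $q_t$ tends to $1$, so $N^{(k)}\to0$. In Model~B,
$q_1\to0$ as $k\downarrow0$. Then $M\to1$ by~\eqref{eq:submult}, and
$N^{(k)}\to\beta=\alpha_c$. In Model~A, $N^{(1)}=\alpha_c$, and the rate of
$f^{(k,\theta)}$ runs from $N^{(k)}$ to $N^{(k+1)}$ as $\theta$ runs from $1$ to
$0$. The intermediate value theorem now gives the required strategy. In Model~A
it also shows that $D^*_\beta(\alpha)=\rho(k)-\alpha\Lambda(k)$ for all $\alpha$
between $N^{(k+1)}$ and $N^{(k)}$, which is the stated interpolation.

\section{Proof of Theorem~\ref{thm:counter}}\label{sec:counter}

\subsection{Proof of part 1}

The preceding proofs use the restriction on $a$ only through part~1 of
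Proposition~\ref{prop:verify}, which holds for all $a$ when $g=g^*$.

\subsection{Proof of part 2}

Since $|W|<|a|$, we have $ae+W=0$ only if $e=W=0$. Hence $\BB d=1-p+pd$. For
$k=2$, recursion~\eqref{eq:h} gives $h_j=(\beta p)^jd$, so $\Lambda(2)=\lambda$.
By Proposition~\ref{prop:verify}, $f^{(2)}$ minimizes $C_\beta(f,g^*;\lambda)$
over all $f$. It is therefore enough to improve the estimator while keeping the
transmissions of $f^{(2)}$.

Call $s$ a \emph{reset} if $s=0$ or $U_s=1$. Let $g'$ output $\hat X^*_t+1$ if
$t-2$ is a reset and $U_{t-1}=U_t=0$, and output $\hat X^*_t$ otherwise. After a
reset at $s$ and two silent steps,
\[
  X_{s+2}-\hat X^*_{s+2}=aW_s+W_{s+1}.
\]
This equals $0$ only for $(W_s,W_{s+1})=(0,0)$. It equals $1$ for exactly two
outcomes, $(0,1)$ and $(\operatorname{sgn}a,\,1-|a|)$. Each of these three
outcomes has probability $p^2$, and each gives $|E_{s+1}|\le1$ and
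$|E_{s+2}|\le1$, so that both steps are indeed silent. Thus each reset saves an
expected distortion of $p^2$ two steps later, and
\[
  C_\beta(f^{(2)},g^*;\lambda)-C_\beta(f^{(2)},g';\lambda)
  =\beta^2p^2\bigl(1-\beta+N^{(2)}\bigr)=\frac{\beta^2p^2}{M},
\]
with $M$ as in~\eqref{eq:renewal}. The outcome $(W_0,W_1)=(1,0)$ causes a
transmission at time~$2$. So $q_2<1$, and $M<\infty$ by~\eqref{eq:submult}. The
saving is therefore positive, which completes the proof.

For example, if $a=2$ and $\beta=1$, then $\lambda=3/2$, $D^{(2)}=1/2$ and
$N^{(2)}=1/3$. The best cost with $g^*$ is $1$, while $(f^{(2)},g')$ costs
$26/27$.

\section{Conclusion}

For real-valued sources, and for integer-valued sources with $|a|\le1$, the
joint optimality of a threshold and the Kalman-like estimator follows from the
single inequality~\eqref{eq:step}. That inequality needs only one property of
the noise: adding it preserves even increasing functions. The same construction
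identifies the price at which each threshold is optimal, and shows that the
optimal cost at that price is the distortion of the clipped process.

For integer-valued sources with $|a|\ge2$, the Kalman-like estimator can be
strictly suboptimal. We have not determined the jointly optimal strategies in
that case.

\appendices

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

The function $x\mapsto\EXP\,v(x+W)$ is even because $v$ and $\phi$ are. Let
$0\le x<y$. The reflection $z\mapsto z'=x+y-z$ of $\XX$ exchanges $\phi(z-x)$
and $\phi(z-y)$. Hence
\[
  \EXP\,v(y+W)-\EXP\,v(x+W)
  =\frac12\int_\XX\bigl[v(z)-v(z')\bigr]\bigl[\phi(z-y)-\phi(z-x)\bigr]\,dz,
\]
where the integral is a sum in Model~A. If $2z\ge x+y$, then $|z|\ge|z'|$ and
$|z-y|\le|z-x|$, so both brackets are nonnegative. Otherwise both are
nonpositive.

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

By the symmetry of $W$ we may assume $a\ge0$. Fix $K\in\XX_{>0}$. For $k\le K$,
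let $\delta_j=\EXP[d(R^k_j)-d(R^0_j)]\ge0$, with both processes driven by the
same noise. In Model~B, $\delta_j$ is continuous in $k$ by bounded convergence.
By~\eqref{eq:index}, it suffices to bound $\delta_j$ by a summable sequence that
does not depend on $k\le K$.

\emph{The case $a=0$.} Here $\delta_j=0$ for $j\ge1$.

\emph{The case $a\ge1$.} Choose $\varepsilon>0$ with
$r=\PR(W\ge\varepsilon)>0$, and an integer $m\ge K/\varepsilon$. After $m$
consecutive innovations that are all at least $\varepsilon$, both processes
equal $k$, and they agree from then on. Hence
$\delta_j\le d(K)(1-r^m)^{\lfloor j/m\rfloor}$.

\emph{The case $0<a<1$.} This occurs only in Model~B. Here
$|R^k_j-R^0_j|\le a^jK$. Also $0\le h_0\le d(K)$ and
\[
  \int|\phi(z-x)-\phi(z-y)|\,dz=2\,\PR\bigl(|W|\le|x-y|/2\bigr)
  \le2\phi(0)|x-y|,
\]
so $\BB h_0$ is Lipschitz with constant $2a\phi(0)d(K)$. Therefore
\[
  \delta_{j+1}=\EXP\bigl[[\BB h_0](R^k_j)-[\BB h_0](R^0_j)\bigr]
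  \le2\phi(0)\,d(K)\,K\,a^{j+1}.
\]

\begin{thebibliography}{99}

\bibitem{CM}
J.~Chakravorty and A.~Mahajan, ``Fundamental limits of remote estimation of
autoregressive Markov processes under communication constraints,'' \emph{IEEE
Trans. Autom. Control}, vol.~62, no.~3, 2017. arXiv:1505.04829.

\bibitem{HMY}
B.~Hajek, K.~Mitzel, and S.~Yang, ``Paging and registration in cellular
networks: Jointly optimal policies and an iterative algorithm,'' \emph{IEEE
Trans. Inf. Theory}, vol.~54, no.~2, pp.~608--622, 2008.

\bibitem{LM}
G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication
costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control},
vol.~56, no.~9, pp.~2013--2025, 2011.

\bibitem{NBTV}
A.~Nayyar, T.~Ba\c{s}ar, D.~Teneketzis, and V.~V. Veeravalli, ``Optimal
strategies for communication and remote estimation with an energy harvesting
sensor,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~9, 2013.
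arXiv:1205.6018.

\bibitem{CM2}
J.~Chakravorty and A.~Mahajan, ``Remote estimation over a packet-drop channel
with Markovian state,'' arXiv:1807.09706, 2018.

\bibitem{GK}
N.~Guo and V.~Kostina, ``Optimal causal rate-constrained sampling for a class
of continuous Markov processes,'' arXiv:2002.01581, 2020.

\bibitem{SBHJ}
T.~Soleymani, J.~S. Baras, S.~Hirche, and K.~H. Johansson, ``Value of
information in feedback control: Global optimality,'' arXiv:2103.14012, 2021.

\bibitem{MH}
A.~Molin and S.~Hirche, ``Event-triggered estimation of linear systems: An
iterative algorithm and optimality properties,'' arXiv:1203.4980, 2012.

\bibitem{EKE}
A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``Separation is optimal for LQR
under intermittent feedback,'' arXiv:2603.27833, 2026.

\bibitem{Wintner}
A.~Wintner, \emph{Asymptotic Distributions and Infinite Convolutions}. Ann
Arbor, MI: Edwards Brothers, 1938.

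\bibitem{Anderson}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities,'' \emph{Proc. Amer.
Math. Soc.}, vol.~6, pp.~170--176, 1955.

\bibitem{GuignardKim}
M.~Guignard and S.~Kim, ``Lagrangean decomposition: A model yielding stronger
Lagrangean bounds,'' \emph{Math. Programming}, vol.~39, pp.~215--228, 1987.

\bibitem{KS}
I.~Karatzas and S.~E. Shreve, ``Connections between optimal stopping and
singular stochastic control I. Monotone follower problems,'' \emph{SIAM J.
Control Optim.}, vol.~22, no.~6, pp.~856--877, 1984.

\bibitem{Whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,''
\emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{OS}
T.~Z. Ornee and Y.~Sun, ``Remote estimation of Gauss-Markov processes over
multiple channels: A Whittle index policy,'' arXiv:2305.04809, 2023.

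\end{thebibliography}

\end{document}
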